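\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lp}{\mathrm{loop}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}

\title{The small-correlation expansion for the inverse Ising problem\\ from the addition of one spin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Sessak--Monasson expansion for the inverse Ising
problem, for finitely many spins, magnetizations in $(-1,1)$ and sufficiently
small correlations. Adding one spin by linear regression shows that, once the
loop contribution is subtracted from the entropy, every spin of every remaining
diagram carries at least three links, and at least four if its magnetization
vanishes. The loop and two-spin resummations and the third-order couplings then
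follow by counting links. At zero magnetizations the same argument gives the
couplings to seventh order. This proves a formula originally obtained from a
numerical fit, with one printed coefficient corrected.
\end{abstract}

\section{Introduction}

The inverse Ising problem asks for the couplings $J_{ij}$ and fields $h_i$
under which $N$ binary spins have prescribed magnetizations $m_i$ and connected
correlations $c_{ij}$. It arises whenever a pairwise model is fitted to binary
data, such as the activity of a population of neurons. Sessak and Monasson
\cite{SM} solved it in powers of the correlations. They gave a recursion valid
to all orders, the entropy and fields to fourth order and the couplings to third
order, and closed expressions for the sums of loop and two-spin diagrams. At zero
magnetizations they also summed the three-spin diagrams and determined the
couplings to seventh order by a numerical fit.

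Our aim is to prove all these formulas by one short argument. Throughout, $N$ is
finite, $|m_i|<1$, and the $c_{ij}$ lie in a neighbourhood of zero. This
neighbourhood and the constants in $O(\cdot)$ may depend on $N$ and on the $m_i$.
The idea is to expand only in the correlations of one spin, while the other
$N-1$ spins are treated exactly. In these variables the Ising entropy and the
Gaussian entropy vary in the same way to second order. As the spin is
arbitrary, this excludes most diagrams from their difference, so that they never
have to be computed. We use only the implicit function theorem, Gibbs' inequality
and the Schur formula for a determinant.

Several derivations of the fourth-order entropy are known. The original one
\cite{SM} adapts the method of Plefka and of Georges and Yedidia
\cite{Plefka,GY}. It differentiates an identity four times and collects the
terms. The loop sum is then extrapolated from the first orders (see also
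\cite{Sessak}). Jacquin and Ran\c{c}on \cite{JR} generate the high-temperature
expansion from the Wetterich equation and take its Legendre transform. The
closest work is that of K\"uhn and van Wijland \cite{KvW}, continued in
\cite{Kuhn}. They build a diagrammatic calculus around non-Gaussian measures, and
obtain the fourth order and the loop coefficients from cancellations between
diagrams. The proof below needs neither the high-temperature expansion nor such a
calculus. We know of no earlier analytic derivation of the full seventh-order formula.

The ingredients have their own history. Adding one spin is the starting point
of the cavity method \cite{MPV}. Our trial distribution is one step of Qaqish's
conditional linear construction \cite{Qaqish}. Cox and Wermuth \cite{CW} observed
that summing out a spin preserves the Ising form to second order. Cocco and
Monasson \cite{CM} subtract the loop entropy and expand the rest over clusters of
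spins. That rest is the analogue of the Luttinger--Ward functional
\cite{LW,LL}, and our bound on the number of links is a one-site form of its
two-particle irreducibility. For the all-orders recursion we use Bahadur's
orthogonal basis \cite{Bahadur}, applied to pairwise models in \cite{RNL}; a
general series solution of maximum entropy problems is given in \cite{STZ}. Our
contribution is the proof of Facts B and C below and the deduction of the
expansion from them.

Section~\ref{sec:proc} contains the argument. Section~\ref{sec:gen} applies it
to arbitrary magnetizations, and Section~\ref{sec:zero} to zero magnetizations,
with a check on the Ising chain. The all-orders recursion and the arithmetic
of the seventh order are in the Appendices. Equation numbers of \cite{SM} refer
to its arXiv version, with the bookkeeping parameter $\beta$ set to $1$. We do not
revisit the numerical comparison of algorithms made there.

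\section{Procedure for the expansion}
\label{sec:proc}

Let $\cQ$ be the space of polynomials of degree at most two in the spins
$\sigma_1,\dots,\sigma_N=\pm1$. An Ising distribution is a probability
distribution $p$ with $\log p\in\cQ$, that is,
\[
p(\sigma)=\frac1Z\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big).
\]
We put
\[
\tau_i=\sigma_i-m_i,\qquad L_i=1-m_i^2,\qquad
K_{ij}=\frac{c_{ij}}{L_iL_j},\qquad M_{ij}=\frac{c_{ij}}{\sqrt{L_iL_j}},
\]
where the matrices $J,c,K,M$ are symmetric with zero diagonal. We look for the
Ising distribution with $\av{\tau_i}=0$ and $\av{\tau_i\tau_j}=c_{ij}$ for
$i\ne j$. Writing $\cH(q)=-\sum_\sigma q\log q$, its entropy is
\[
S=\cH(p)=\log Z-\sum_ih_im_i-\sum_{i<j}J_{ij}(c_{ij}+m_im_j).
\]
The last expression is stationary in $(J,h)$ at the solution. Hence, wherever the
solution depends smoothly on $(m,c)$,
\begin{equation}\label{legendre}
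J_{ij}=-\frac{\partial S}{\partial c_{ij}},\qquad
h_i=-\frac{\partial S}{\partial m_i}-\sum_jJ_{ij}m_j .
\end{equation}
At $c=0$ the solution is $p_0=\prod_i\pi_i$, where
$\pi_i(\sigma_i)=(1+m_i\sigma_i)/2$, and its entropy is $S_0=\sum_i\cH(\pi_i)$.
We define $S^\lp$ and the remainder $\Phi$ by
\begin{equation}\label{split}
S=S^\lp+\Phi,\qquad S^\lp=S_0+\tfrac12\log\det(\Id+M).
\end{equation}

Now single out one spin, say $N$. A prime refers to the inverse problem for the
other $N-1$ spins, with their magnetizations and mutual correlations unchanged. Let
\begin{equation}\label{defy}
x_i=\frac{\tau_i}{\sqrt{L_i}},\qquad v=(M_{iN})_{i<N},\qquad
a=(\Id+M')^{-1}v,\qquad y=\sum_{i<N}a_ix_i .
\end{equation}
Thus $y$ is the linear regression of $x_N$ on the other spins. Under $p'$ the
$x_i$ are centred with covariance matrix $\Id+M'$, so
\begin{equation}\label{momy}
\av{y}'=0,\qquad \av{x_iy}'=v_i,\qquad \av{y^2}'=v^{T}(\Id+M')^{-1}v .
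\end{equation}
The expansion rests on three facts.
\begin{itemize}
\item[A.] For small $c$ the solution exists and is unique. The functions $S,J,h$
are analytic in $(m,c)$, and their Taylor series in $c$ are generated to all
orders by the recursion (\ref{rec}) of Appendix~\ref{app:rec}.
\item[B.] For fixed small $c'$, we have $\Phi=\Phi'+O(|v|^3)$ as $v\to0$.
\item[C.] If moreover $m_N=0$, then $\Phi=\Phi'+G+O(|v|^6)$, where
\begin{equation}\label{defG}
G=-\tfrac1{12}\Big(\av{y^4}'-3\big(\av{y^2}'\big)^2\Big).
\end{equation}
\end{itemize}
Fact A is an application of the implicit function theorem, written out in
Appendix~\ref{app:rec}. To prove B and C, consider the trial distribution
\begin{equation}\label{trial}
q=p'\,\pi_N\,(1+z),\qquad z=x_N\,y ,
\end{equation}
which is positive for small $v$. Since $x_N$ and $y$ are centred, $q$ has
marginals $p'$ and $\pi_N$. By (\ref{momy}), $\av{x_ix_N}_q=v_i$. So $q$ has
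exactly the prescribed magnetizations and correlations, and every element of
$\cQ$ has the same average under $q$ as under $p$.

Moreover $q$ is nearly an Ising distribution. We have $z\in\cQ$, and if $m_N=0$
we also have $z^2=y^2\in\cQ$. Therefore $\log q+\varepsilon\in\cQ$, where
\[
\varepsilon=
\begin{cases}
z-\log(1+z)=O(|v|^2)&\text{if } m_N\neq0,\\[2pt]
z-\frac12z^2-\log(1+z)=O(|v|^3)&\text{if } m_N=0 .
\end{cases}
\]
In other words $r=q\,e^{\varepsilon}/\av{e^\varepsilon}_q$ is an Ising
distribution. Gibbs' inequality says that $\cH(\mu)\le-\av{\log\nu}_\mu$ for
probability distributions $\mu,\nu$, with equality only if $\mu=\nu$. Applying it
twice,
\[
\cH(q)\le-\av{\log p}_q=S\le-\av{\log r}_p=-\av{\log r}_q
=\cH(q)+\log\av{e^\varepsilon}_q-\av{\varepsilon}_q .
\]
Hence $S=\cH(q)+O(\max\varepsilon^2)$. Inserting (\ref{trial}) and the series
\begin{equation}\label{xlogx}
(1+z)\log(1+z)=z+\sum_{n\ge2}\frac{(-z)^n}{n(n-1)}
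=z+\frac{z^2}2-\frac{z^3}6+\frac{z^4}{12}-\cdots,
\end{equation}
we obtain
\begin{equation}\label{addS}
S-S'-\cH(\pi_N)=-\sum_{n\ge2}\frac{(-1)^n}{n(n-1)}\av{x_N^n}_{\pi_N}\av{y^n}'
+O(\max\varepsilon^2).
\end{equation}
On the other hand, the Schur formula and (\ref{momy}) give
$\det(\Id+M)=\det(\Id+M')\,(1-\av{y^2}')$, so that
\begin{equation}\label{addloop}
S^\lp-(S^\lp)'-\cH(\pi_N)=-\tfrac12\av{y^2}'-\tfrac14\big(\av{y^2}'\big)^2+O(|v|^6).
\end{equation}
Subtract (\ref{addloop}) from (\ref{addS}). The terms of second order in $v$
cancel, which is Fact B. If $m_N=0$, then $x_N=\pm1$ with equal probabilities, the
odd terms of (\ref{addS}) vanish and its error is $O(|v|^6)$. This is Fact C.

We now translate these facts into statements on the Taylor series of $\Phi$ in $c$.
A \emph{diagram} is a monomial of this series, with one link between $i$ and $j$
for each factor $c_{ij}$. Its spins are the endpoints of its links, and the
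\emph{degree} of a spin is the number of links ending there.

At $v=0$, Fact B says that the diagrams avoiding spin $N$ add up to $\Phi'$. Any
spin can play the role of $N$. So the diagrams whose spins lie in a given subset
add up to the function $\Phi$ of that subset alone; for a single spin this
function is zero. Next, the degree of spin $N$ in a diagram is the degree of that
monomial in $v$, and $G$ is homogeneous of degree four in $v$. Facts B and C
therefore give the following rule.
\begin{quote}
\textbf{Degree rule.} In a diagram of $\Phi$ every spin has degree at least $3$.
A spin with zero magnetization has degree $4$ or at least $6$. Consequently a
diagram on $k$ spins has at least $3k/2$ links, and at least $2k$ links if all
magnetizations vanish.
\end{quote}

\section{Results for arbitrary magnetizations}
\label{sec:gen}

\subsection{Entropy, couplings and fields at low order}

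By the degree rule, a diagram of $\Phi$ on three or more spins has at least five
links. Denoting by $\Phi_{ij}$ the remainder for the isolated pair $i,j$, we get
\begin{equation}\label{main}
\boxed{\;S=S_0+\tfrac12\log\det(\Id+M)+\sum_{i<j}\Phi_{ij}+O(c^5).\;}
\end{equation}
The formulas of this Section are obtained by expanding or differentiating
(\ref{main}). The error term may be differentiated because it is analytic.

Every function of two spins is quadratic, so the solution for a pair is
\begin{equation}\label{pair}
p=\pi_i\,\pi_j\,(1+K_{ij}\tau_i\tau_j).
\end{equation}
The identity $\tau_i^2=L_i-2m_i\tau_i$ gives the moments
$\av{\tau_i^2}_0=L_i$, $\av{\tau_i^3}_0=-2m_iL_i$ and
$\av{\tau_i^4}_0=(1+3m_i^2)L_i$ under $p_0$. By (\ref{xlogx}),
\begin{align}
\Phi_{ij}&=-\sum_{n\ge2}\frac{(-K_{ij})^n}{n(n-1)}\av{\tau_i^n}_0\av{\tau_j^n}_0
-\tfrac12\log\big(1-K_{ij}^2L_iL_j\big)\label{pairexact}\\
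&=L_iL_j\Big[\tfrac23m_im_jK_{ij}^3
+\tfrac16\big(1-3m_i^2-3m_j^2-3m_i^2m_j^2\big)K_{ij}^4\Big]+O(c^5).\label{pair4}
\end{align}
Also $\frac12\log\det(\Id+M)=-\frac14\Tr M^2+\frac16\Tr M^3-\frac18\Tr M^4+O(c^5)$.
A closed walk of length four visits two, three or four spins, so
\[
\Tr M^4=2\sum_{i<j}M_{ij}^4+4\sum_{i<j}\sum_kM_{ik}^2M_{kj}^2
+8\sum_{(ijkl)}M_{ij}M_{jk}M_{kl}M_{li},
\]
where $(ijkl)$ runs over the three cycles on each set of four spins. Thus
(\ref{main}) reads
\begin{align}
S={}&S_0-\frac12\sum_{i<j}K_{ij}^2L_iL_j+\frac23\sum_{i<j}K_{ij}^3m_im_jL_iL_j
+\sum_{i<j<k}K_{ij}K_{jk}K_{ki}L_iL_jL_k\nonumber\\
&-\frac1{12}\sum_{i<j}K_{ij}^4(1+3m_i^2)(1+3m_j^2)L_iL_j
-\frac12\sum_{i<j}\sum_kK_{ik}^2K_{kj}^2L_iL_jL_k^2\nonumber\\
&-\sum_{(ijkl)}K_{ij}K_{jk}K_{kl}K_{li}L_iL_jL_kL_l+O(c^5).\label{S4}
\end{align}
By (\ref{legendre}), with $k$ and $l$ running over spins other than $i$ and $j$,
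\begin{align}
J_{ij}={}&K_{ij}-2m_im_jK_{ij}^2-\sum_kK_{ik}K_{kj}L_k
+\frac13K_{ij}^3(1+3m_i^2)(1+3m_j^2)\nonumber\\
&+K_{ij}\sum_k\big(K_{ik}^2L_i+K_{jk}^2L_j\big)L_k
+\sum_{k,l}K_{ik}K_{kl}K_{lj}L_kL_l+O(c^4).\label{J3}
\end{align}
For the fields we differentiate (\ref{main}) and (\ref{pair4}) at fixed $c$, using
$\partial M_{ij}/\partial m_i=m_iM_{ij}/L_i$ and
$\partial K_{ij}/\partial m_i=2m_iK_{ij}/L_i$:
\begin{align}
h_i={}&\tanh^{-1}m_i-\sum_jJ_{ij}m_j+\frac{m_i}{L_i}\big(M^2-M^3+M^4\big)_{ii}
-\frac23(1+3m_i^2)\sum_jK_{ij}^3m_jL_j\nonumber\\
&+2m_i\sum_jK_{ij}^4L_j\big(m_i^2+2m_j^2+m_i^2m_j^2\big)+O(c^5).\label{h4}
\end{align}
Here, as in \cite{SM}, $J_{ij}$ is the exact coupling. Formulas (\ref{S4}),
(\ref{J3}) and (\ref{h4}) are equations (17), (19) and (21) of \cite{SM}, the last
one with its closed walks collected into powers of $M$.

\subsection{Sum of the loop diagrams}

By the degree rule, a diagram with a spin of degree one or two has the same
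coefficient in $S$ as in $S^\lp$, whatever its order. A loop through $k\ge3$
distinct spins occurs $2k$ times in $\Tr M^k$. Its coefficient in $S$, in the
variables $M_{ij}$, is therefore $(-1)^{k-1}$. This proves at all orders the
alternation of signs on which the loop resummation is based. The corresponding
coupling is equation (23) of \cite{SM},
\begin{equation}\label{Jloop}
J^\lp_{ij}=-\frac{\partial S^\lp}{\partial c_{ij}}
=\frac{\big[M(\Id+M)^{-1}\big]_{ij}}{\sqrt{L_iL_j}},
\end{equation}
and (\ref{pair4}) gives their equation (24),
\[
J_{ij}=J^\lp_{ij}-2m_im_jK_{ij}^2
-\tfrac23\big(1-3m_i^2-3m_j^2-3m_i^2m_j^2\big)K_{ij}^3+O(c^4).
\]

\subsection{Sum of the two-spin diagrams}

The terms of $J_{ij}$ that involve no other spin add up to the coupling of the
isolated pair. We read it from (\ref{pair}):
\begin{equation}\label{J2}
J^{\text{2-spin}}_{ij}=\frac14\sum_{\sigma_i,\sigma_j=\pm1}\sigma_i\sigma_j
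\log\big[1+K_{ij}(\sigma_i-m_i)(\sigma_j-m_j)\big].
\end{equation}
Differentiating (\ref{main}) with the exact expression (\ref{pairexact}) gives
\begin{equation}\label{J2loop}
J_{ij}=J^{\text{2-spin+loop}}_{ij}+O(c^4),\qquad
J^{\text{2-spin+loop}}_{ij}=J^\lp_{ij}+J^{\text{2-spin}}_{ij}
-\frac{K_{ij}}{1-K_{ij}^2L_iL_j}.
\end{equation}
These are equations (26) and (27) of \cite{SM}. The omitted terms come from
diagrams on at least three spins, all of degree at least three. So every loop
and every two-spin diagram is included with its exact coefficient. Finally, as
noted in \cite{SM}, in the variables $K_{ij}$ each diagram of $S-S_0$ carries a
factor $L_k$ for each of its spins. This is proved in Appendix~\ref{app:rec}.

\section{Higher orders at zero magnetization}
\label{sec:zero}

In this Section all $m_i$ vanish, so that $M=K=c$.

\subsection{Entropy to eighth order and couplings to seventh order}

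Consider a diagram of $\Phi$ with at most eight links. By the degree rule it has
at most four spins. If it has three or four, one of them has degree exactly $4$,
since otherwise the degrees would add up to at least $18$. Its coefficient can
then be read from $G$ in a system with $N=3$ or $N=4$. So we only need $G$ when
$y=\sum_ia_i\sigma_i$ involves at most three spins.

By (\ref{defG}), $-12G$ is the fourth cumulant of $y$, namely
$\sum_{i,j,k,l}a_ia_ja_ka_l\,\kappa_{ijkl}$, where $\kappa_{ijkl}$ is the joint
cumulant of four spins under $p'$. With at most three spins some index is always
repeated, and $\sigma_i^2=1$ gives
\[
\kappa_{iijk}=-2\av{\sigma_i\sigma_j}'\av{\sigma_i\sigma_k}'\qquad\text{for all }i,j,k .
\]
Put $d=M'a=v-a$. The terms in which $i$ occurs exactly four, three and two times
add up to $-2a_i^4$, $-8a_i^3d_i$ and $-12a_i^2d_i^2$. Summing over $i$ counts the
patterns $iijj$ twice and all others once. Since
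$a_i^4+4a_i^3d_i+6a_i^2d_i^2=v_i^4-4v_id_i^3+3d_i^4$, we find for $N\le4$
\begin{equation}\label{Gexact}
G=\sum_{i<N}\Big(\frac16v_i^4-\frac23v_id_i^3+\frac12d_i^4\Big)
-\sum_{i<j<N}c_{ij}^2a_i^2a_j^2 .
\end{equation}

It remains to insert $a=v-M'v+M'^2v-\cdots$ and read off the coefficients, which
is done in Appendix~\ref{app:coef}. To state the result, let $[n_1n_2n_3]$ be the
sum of the distinct monomials with exponents $n_1,n_2,n_3$, in any order, in the
three correlations of a triple of spins. For four spins $i,j,k,l$, let
$\{n_1n_2n_3\}$ be the same sum in the three products $c_{ij}c_{kl}$,
$c_{ik}c_{jl}$, $c_{il}c_{jk}$. Then
\begin{align}
S={}&S^\lp+\sum_{i<j}\Phi_{ij}
+\sum_{i<j<k}\Big(-[222]+\tfrac43[331]-4[422]-\tfrac12[440]\Big)\nonumber\\
&+\sum_{i<j<k<l}\Big(\{220\}+4\{211\}\Big)+O(c^9).\label{S8}
\end{align}
By (\ref{legendre}), with $k,l$ outside $\{i,j\}$ and the last sum over ordered pairs,
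\begin{align}
J_{ij}={}&J^{\text{2-spin+loop}}_{ij}
+\sum_k\Big[2c_{ij}c_{ik}^2c_{jk}^2-\tfrac43c_{ik}^3c_{jk}^3
-4c_{ij}^2\big(c_{ik}^3c_{jk}+c_{ik}c_{jk}^3\big)\Big]\nonumber\\
&+\sum_k\Big[2c_{ij}^3\big(c_{ik}^4+c_{jk}^4\big)+16c_{ij}^3c_{ik}^2c_{jk}^2
+8c_{ij}\big(c_{ik}^4c_{jk}^2+c_{ik}^2c_{jk}^4\big)\Big]\nonumber\\
&-\sum_{k\ne l}\Big[2c_{ij}c_{jk}^2c_{kl}^2c_{li}^2
+4c_{ij}c_{kl}^2c_{ik}c_{il}c_{jk}c_{jl}
+4c_{kl}c_{ik}^2c_{jl}^2c_{il}c_{jk}\Big]+O(c^8).\label{J7}
\end{align}
This is the expansion fitted in equation (30) of \cite{SM}, except that the first
correction is printed there with coefficient $1$ instead of $2$.
Section~\ref{sec:chain} confirms the value $2$ independently. The degree rule also
explains why the fit found no term with five spins: for $k\ge3$, a correction
involving $k$ spins has order at least $2k-1$.

\subsection{Sum of the three-spin diagrams}

For three spins, the distribution
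$\frac18(1+c_{ij}\sigma_i\sigma_j+c_{ik}\sigma_i\sigma_k+c_{jk}\sigma_j\sigma_k)$
has the prescribed moments. Its logarithm is even under $\sigma\to-\sigma$, so it
has no cubic term, and this distribution is the solution. Subtracting
(\ref{Jloop}) from its coupling, we find that $-\partial\Phi/\partial c_{ij}$ for
the isolated triple is
\[
D_{ij}^{k}=\frac14\log\frac{(1+c_{ij})^2-(c_{ik}+c_{jk})^2}{(1-c_{ij})^2-(c_{ik}-c_{jk})^2}
-\frac{c_{ij}-c_{ik}c_{jk}}{1-c_{ij}^2-c_{ik}^2-c_{jk}^2+2c_{ij}c_{ik}c_{jk}} .
\]
Its part not involving $k$ is $D_{ij}=\tanh^{-1}c_{ij}-c_{ij}/(1-c_{ij}^2)$.
Diagrams of $\Phi$ on four or more spins have at least eight links, so
\begin{equation}\label{J3spin}
J_{ij}=J^{\text{2-spin+loop}}_{ij}+\sum_{k\ne i,j}\big(D_{ij}^k-D_{ij}\big)+O(c^7).
\end{equation}
This is the resummation (31)--(32) of \cite{SM}, together with the order of its error.

\subsection{Check on the Ising chain}
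\label{sec:chain}

Take an open chain of three spins with $c_{12}=c_{23}=t$. Then $c_{13}=t^2$ and
$J_{13}=0$. Here $J^\lp_{13}=0$ and $D_{13}=-\frac23t^6+O(t^{10})$, so (\ref{J7}) gives
\[
J_{13}=\Big(-\frac23+2-\frac43\Big)t^6+O(t^8).
\]
The term in $t^6$ vanishes, as it must. It would not vanish with $1$ in place of $2$.

\section{Perspectives}

Facts B and C treat the correlations among the first $N-1$ spins exactly, so they
contain more than we have used. At zero magnetizations, for example, every
four-spin diagram of $\Phi$ with at most eleven links has a spin of degree four, and
its coefficient is already in (\ref{Gexact}). On the other hand, all our
statements concern a fixed finite system. It would be useful to know whether the
comparison with the trial distribution (\ref{trial}) can be made uniform in $N$,
for instance in the paramagnetic phase of the Sherrington--Kirkpatrick model.

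\appendix

\section{The recursion to all orders}
\label{app:rec}

\subsection{Proof of Fact A}

The products $\tau_A=\prod_{i\in A}\tau_i$ form a basis of the functions of the
spins. They are orthogonal under $p_0$, with $\av{\tau_A^2}_0=\prod_{i\in A}L_i$.
Let $P$ be the projection onto $\cQ$ that deletes the terms with $|A|\ge3$. Every
Ising distribution has the form $p_0e^w$ with $w\in\cQ$. By orthogonality, such a
function is normalized and has the prescribed moments if and only if
\[
Pe^w=1+u,\qquad u=\sum_{i<j}K_{ij}\tau_i\tau_j .
\]
The derivative of $w\mapsto Pe^w$ at $w=0$ is the identity of $\cQ$. The analytic
implicit function theorem thus gives a solution $w$ near $c=0$, analytic in
$(m,c)$ and vanishing at $c=0$. If two Ising distributions $p,\tilde p$ have the
same moments, then $\cH(p)\le-\av{\log\tilde p}_p=\cH(\tilde p)$, and conversely.
So Gibbs' inequality is an equality and $p=\tilde p$.

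The equation for $w$ can be rewritten as
\begin{equation}\label{rec}
w=u-P\Big(\frac{w^2}{2!}+\frac{w^3}{3!}+\cdots\Big).
\end{equation}
Since $w=O(c)$, this expresses each order of $w$ through the lower ones. Writing
$w=w_0+\sum_iw_i\tau_i+\sum_{i<j}w_{ij}\tau_i\tau_j$, we read from $p=p_0e^w$ that
\begin{equation}\label{readoff}
J_{ij}=w_{ij},\qquad h_i=\tanh^{-1}m_i+w_i-\sum_jJ_{ij}m_j,\qquad
S=S_0-w_0-\sum_{i<j}J_{ij}K_{ij}L_iL_j .
\end{equation}

\subsection{Behaviour at large magnetization}

Because $\tau_k^2=L_k-2m_k\tau_k$, the sums $\sum_A\alpha_A\tau_A$, where the
$\alpha_A$ are polynomials in the $m_i$ with rational coefficients, form a ring. The
multiples of $\tau_k$ in this ring are exactly the sums in which $L_k$ divides
$\alpha_A$ whenever $k\notin A$. Hence $P$ preserves both the ring and these
multiples.

Expand $w$ in the $K_{ij}$. By (\ref{rec}) and induction on the order, every
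coefficient lies in the ring, and the coefficient of a monomial involving spin $k$
is a multiple of $\tau_k$. By (\ref{readoff}), the coefficient of a monomial in
$S-S_0$ is then a polynomial in the magnetizations divisible by $\prod_kL_k$, the
product being over the spins of the monomial. The same holds for $J_{ij}$, with the
product restricted to $k\ne i,j$.

\section{Coefficients at zero magnetization}
\label{app:coef}

Put $g=M'v$ and $f=M'^2v$, so that $d=g-f+\cdots$ and $a=v-g+f-\cdots$. Let $G_n$ be
the part of (\ref{Gexact}) of degree $n$ in $M'$; its diagrams have $n+4$ links.
Then
\begin{align*}
G_0&=\tfrac16\sum_iv_i^4,\qquad G_1=0,\qquad G_2=-\sum_{i<j}c_{ij}^2v_i^2v_j^2,\\
G_3&=-\tfrac23\sum_iv_ig_i^3+2\sum_{i\ne j}c_{ij}^2v_i^2v_jg_j,\\
G_4&=2\sum_iv_ig_i^2f_i+\tfrac12\sum_ig_i^4
-\sum_{i\ne j}c_{ij}^2v_i^2\big(g_j^2+2v_jf_j\big)-4\sum_{i<j}c_{ij}^2v_iv_jg_ig_j .
\end{align*}
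As $\Phi$ is invariant under relabelling of the spins, it is enough to find the
coefficient of each diagram for one labelling in which spin $N$ has degree four.

\subsection{Three spins}

With $N=3$ and $t=c_{12}$ we have $g=t\,(v_2,v_1)$ and $f=t^2(v_1,v_2)$. Hence
\[
G_2=-t^2v_1^2v_2^2,\qquad G_3=\tfrac43t^3\big(v_1^3v_2+v_1v_2^3\big),\qquad
G_4=-4t^4v_1^2v_2^2-\tfrac12t^4\big(v_1^4+v_2^4\big).
\]
Since $G_0$ consists of two-spin diagrams, these are all the three-spin terms of
(\ref{S8}).

\subsection{Four spins}

With $N=4$ and at most eight links, all four degrees equal $4$. Comparing the total
degree of a pair of spins with that of the complementary pair shows that opposite
links have equal multiplicities. So the diagram is a monomial of degree four in
\[
X=c_{12}v_3,\qquad Y=c_{13}v_2,\qquad W=c_{23}v_1 .
\]
Up to relabelling it is $Y^4$, $Y^3W$, $Y^2W^2$ or $X^2YW$.

For the first three we may set $c_{12}=v_3=0$. Then $g=(0,0,\alpha+\gamma)$ with
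$\alpha=c_{13}v_1$ and $\gamma=c_{23}v_2$, and
\[
G_4=\tfrac12(\alpha+\gamma)^4-(\alpha^2+\gamma^2)(\alpha+\gamma)^2
=-\tfrac12\alpha^4+\alpha^2\gamma^2-\tfrac12\gamma^4 .
\]
Thus $Y^2W^2=\alpha^2\gamma^2$ has coefficient $1$, while $Y^4$ and $Y^3W$ do not occur.

Finally, consider $X^2YW=c_{12}^2c_{13}c_{23}\,v_1v_2v_3^2$. Its four factors $c$
meet the spins $1,2,3$ three, three and two times. This excludes the second sum in
$G_4$, and the term $i=3$ of the first sum. The third sum is excluded because the
monomial has no factor $c_{ij}^2v_i^2$. In the first sum the term $i=1$ is
\[
2v_1(c_{12}v_2+c_{13}v_3)^2\big[(c_{12}^2+c_{13}^2)v_1+c_{13}c_{23}v_2+c_{12}c_{23}v_3\big],
\]
which contributes $4$. By symmetry so does the term $i=2$. In the last sum only
\[
-4c_{12}^2v_1v_2(c_{12}v_2+c_{13}v_3)(c_{12}v_1+c_{23}v_3)
\]
contains the monomial, and it contributes $-4$. The coefficient of $X^2YW$ is
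therefore $4+4-4=4$, which completes the proof of (\ref{S8}).

\end{document}
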